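# Cyclic Stochastic Optimization Without Differentiability: Convergence for Locally Lipschitz Losses and a Sharp Condition on the Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized cyclic stochastic approximation (GCSA) algorithm minimizes a loss by updating one subvector of the parameter at a time. Hernández Cuevas (2017) gave conditions for its convergence with probability one (w.p.1), requiring a continuous gradient and estimates with vanishing bias. We prove convergence for losses that are only locally Lipschitz, where finite-difference estimates need not have vanishing bias. Convexity, separability and definability are not assumed.

For gains of order $k^{-\alpha}$ and difference widths of order $k^{-\gamma}$, the result applies to the unmodified finite-difference and simultaneous perturbation algorithms when the measurements are noisy and $\alpha/3<\gamma<\alpha/2$. The lower bound is sharp: convergence fails for a strongly convex loss whenever $\gamma\le\alpha/3$. It also fails if the measurement noise is removed. The theorem further covers cyclic stochastic gradient updates with added Gaussian noise of growing variance.

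## 1 Introduction

### 1.1 Motivation

The main convergence theorem of Hernández Cuevas (2017, Section 4.3) relates GCSA to an equation $\dot Z=-\Lambda\nabla L(Z)$, where $L$ is the loss and $\Lambda$ is a positive diagonal matrix. Its condition A3 requires $\nabla L$ to be continuous, and its condition A5 requires the bias of the gradient estimates to vanish. The non-differentiable case is left there for future work.

Two obstacles appear at a kink. First, consecutive updates may see different sides of it. Take
$$L(\theta)=|\theta_1+\theta_2|+\tfrac12(\theta_2-\theta_1),$$
a constant gain $a$, and a starting point with $0<\theta_1+\theta_2<a/2$. An exact partial gradient step in $\theta_1$ followed by one in $\theta_2$ restores $\theta_1+\theta_2$ and *increases* this convex loss by $a/2$. The same happens in every later sweep. Second, a vector of finite differences of width $c_k$ may be far from every nearby subgradient when the iterate is within distance $c_k$ of a kink.

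Noise can remove both obstacles. With gain $a_k$, measurement errors move a finite-difference iterate by about $a_k/c_k$ per step. This random motion dominates the drift over distances smaller than $T_k=a_k/c_k^2$. If $c_k\ll T_k$, that is, if $c_k^3\ll a_k$, the iterate spreads over a region much wider than the difference width, and the bias averages out. This paper proves that it does so for every locally Lipschitz loss.

### 1.2 Literature Review

Convergence results for nonsmooth cyclic methods typically require the nonsmooth part of the loss to separate over the subvectors (Tseng 2001; Xu and Yin 2015). Dang and Lan (2015) treat nonseparable convex losses by drawing the subvector at random and using unbiased subgradients. Perkins and Leslie (2012) allow asynchronous updates with set-valued mean fields and a vanishing bias. Karandikar and Vidyasagar (2023) allow bias and growing variance for smooth losses.

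For full subgradient updates, Davis et al. (2020) and Bolte and Pauwels (2021) use a chain rule along curves, which holds for convex and for definable losses. The recent results of Lai and Song (2025) and Chzhen and Schechtman (2026) also concern definable losses. For a general Lipschitz loss, the subgradient flow need not decrease the loss (Daniilidis and Drusvyatskiy 2020).

He et al. (2003) study simultaneous perturbation for convex non-differentiable losses. The closest results for general Lipschitz losses use randomized smoothing (Gupal 1977; Ermoliev et al. 1995; Nesterov and Spokoiny 2017; Lin et al. 2022). There, continuously distributed perturbations make the estimate unbiased for the gradient of a smoothed loss. Coordinate differences and $\pm1$ perturbations lack this property. Moreover, with independent measurement errors, the usual descent estimate for the smoothed loss has a second-order term of size $a_k^2/c_k^3$. It therefore needs $a_k\ll c_k^3$, the opposite of the regime considered here.

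Several ideas in our proof come from earlier work. Maryak and Chin (2008) use the intrinsic noise of simultaneous perturbation in place of injected noise, and Kleinberg et al. (2018) view gradient noise as smoothing the loss. Buckdahn et al. (2009) identify small-noise limits of diffusions with measurable drift as solutions of a differential inclusion. We use a discrete form of the device of Zvonkin (1974), together with the classical free-energy identity for the Fokker–Planck equation (see Jordan et al. 1998). The passage from limit paths to convergence follows Kushner and Clark (1978) and Benaïm et al. (2005).

### 1.3 This Work's Contribution

1. Theorem 1 extends the convergence theorem for GCSA to all locally Lipschitz losses, without A3 or A5. The differential equation becomes $\dot Z\in-\Lambda\partial L(Z)$.
2. When the gains of the subvectors are suitably matched, every limit path satisfies a descent inequality, even if the chain rule fails. Corollary 1 then replaces the stability assumption by a condition on the critical points of $L$.
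3. Theorem 2 shows that, for difference estimates, neither $\gamma>\alpha/3$ nor the presence of noise can be omitted.

To our knowledge, these results are new even for the non-cyclic Kiefer–Wolfowitz algorithm. We assume power-law gains and conditional moment bounds, so for smooth losses the 2017 theorem admits more general gains and noise.

### 1.4 Overview of Contents

Section 2 describes the algorithm. Section 3 rewrites and analyzes its recursion, proves the convergence theorem, and discusses its conditions. Section 4 contains concluding remarks.

## 2 Preliminaries

### 2.1 Generalized Gradients and Diffusions

Let $L:\mathbb R^p\to\mathbb R$ be locally Lipschitz. Write $\partial_\varepsilon L(\theta)$ for the closed convex hull of the gradients at points of differentiability in the open ball $B(\theta,\varepsilon)$. The Clarke subdifferential is $\partial L(\theta)=\bigcap_{\varepsilon>0}\partial_\varepsilon L(\theta)$. A point $\theta$ is *critical* if $0\in\partial L(\theta)$.

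The *domain of attraction* of $\theta^*$ for a differential inclusion is the set of points from which every solution converges to $\theta^*$. The point $\theta^*$ is *asymptotically stable* if this set is a neighborhood of it and, for every $\varepsilon>0$, all solutions starting sufficiently close to $\theta^*$ stay within $\varepsilon$ of it.

We use two consequences of Girsanov's theorem (Karatzas and Shreve 1991, Sections 3.5 and 5.3). Let
$$X_t=-\int_0^t b_s\,ds+S^{1/2}W_t,$$
where $W$ is a standard Brownian motion, $S$ is positive definite, and $b$ is bounded and progressively measurable. First, the law of $X$ on $[0,H]$ is absolutely continuous with respect to that of $S^{1/2}W$, with relative entropy at most $\frac H2\sup|S^{-1/2}b|^2$. Second, if $b_s=F(X_s)$ for a bounded Borel function $F$, this law is unique and its density is the Girsanov exponential.

### 2.2 Generalized Cyclic SA

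Let $\mathcal S_1,\dots,\mathcal S_d$ be possibly overlapping sets that cover $\{1,\dots,p\}$, and let $P_j$ project onto the coordinates in $\mathcal S_j$. At the start of iteration $k\ge1$, a list $j_{k,1},\dots,j_{k,N_k}$ is chosen, possibly at random. The updates are
$$\theta_{k,0}=\theta_k,\qquad \theta_{k,i}=\theta_{k,i-1}-a_k^{(j)}P_j\hat g_{k,i}\quad(j=j_{k,i}),\qquad \theta_{k+1}=\theta_{k,N_k}.$$
Let $C_k(j)$ count the occurrences of $j$ in the list. Let $\mathcal F_k$ be the history before the list is chosen, and put $E_k=E[\,\cdot\mid\mathcal F_k]$. The gains $a_k^{(j)}$ and the widths $c_k^{(j)}$ are positive and $\mathcal F_k$-measurable. We work on a standard probability space, so regular conditional laws exist.

We consider two kinds of estimate. In both, $\theta=\theta_{k,i-1}$ and $c=c_k^{(j)}$.

*Difference estimates.* Given noisy measurements $y(x)$ of $L(x)$, set
$$\hat g=\sum_l\frac{y(\theta+c\Delta_l)-y(\theta-c\Delta_l)}{2c}\,\Delta_l. \tag{1}$$
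A fixed number of bounded directions $\Delta_l$ is drawn afresh from a law that depends only on $j$ and satisfies $E\sum_lP_j\Delta_l\Delta_l^\top=P_j$. The coordinate vectors of $\mathcal S_j$ give the finite-difference (FDSA) estimate of Kiefer and Wolfowitz. One vector of independent symmetric signs, on $\mathcal S_j$ or on all coordinates, gives the two simultaneous perturbation (SPSA) estimates in Hernández Cuevas (2017).

*Stochastic gradient estimates with added noise.* Set
$$\hat g=g(\theta)+\xi+\zeta/c. \tag{2}$$
Here $g$ is a locally bounded Borel function equal to $\nabla L$ almost everywhere, and $\xi$ is the oracle's error. The vector $\zeta$ is a fresh standard Gaussian vector, independent of $\xi$ and the past.

## 3 Convergence of GCSA

Section 3.1 states the conditions and writes each iteration as a single step. Section 3.2 studies these steps at the scale $T_k$. Section 3.3 proves the main theorem, Section 3.4 gives two special cases, and Section 3.5 establishes sharpness.

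### 3.1 Rewriting the GCSA Recursion

We use the following conditions.

**B0.** We have $0<2\gamma<\alpha\le1$, and $N_k$ is bounded by a constant. There are positive constants $r_j,\kappa_j,\nu_j,\delta$ such that, w.p.1,
$$|k^\alpha a_k^{(j)}-r_j|+|k^\gamma c_k^{(j)}-\kappa_j|+|E_kC_k(j)-\nu_j|=O(k^{-\delta}).$$

**B1.** $L$ is locally Lipschitz.

**B2.** For some $q>2$ with $\alpha+q(\alpha/2-\gamma)>1$, one of the following holds.

- (i) The estimates are (1), and $\gamma>\alpha/3$. Conditionally on everything preceding a measurement, including the directions, the error $y(x)-L(x)$ has mean zero and variance $v(x)$. Its conditional $q$th absolute moment is bounded uniformly for $x$ in bounded sets. The function $v$ is positive and locally Hölder continuous.
- (ii) The estimates are (2), and the lists, gains and widths are deterministic. Conditionally on everything preceding an estimate, $\xi$ has mean zero, and its $q$th absolute moment is bounded uniformly for $\theta$ in bounded sets.

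**B3.** The iterates, including the intermediate ones, are bounded w.p.1.

**B4.** The ratio $r_j/\kappa_j^2$ does not depend on $j$.

Condition B4 is assumed only where stated. In case (ii), put $v\equiv2$. Define
$$a_k=k^{-\alpha},\qquad \sigma_k=k^\gamma,\qquad T_k=a_k\sigma_k^2,$$
$$\Lambda=\sum_j\nu_jr_jP_j,\qquad \Sigma(\theta)=\frac{v(\theta)}2\sum_j\nu_j\frac{r_j^2}{\kappa_j^2}P_j.$$
Both matrices are positive definite. Under B4, $\Sigma(\theta)$ is a scalar multiple of $\Lambda$.

Fix $\rho\in(\alpha-2\gamma,\alpha-\gamma)$, taking $\rho=\gamma$ in case (i). This choice is possible because $\alpha/3<\gamma<\alpha/2$ in that case. With $\ell_k=k^{-\rho}$,
$$a_k\sigma_k/\ell_k\to0,\qquad \ell_k/T_k\to0,\qquad T_k\to0,\qquad \sigma_k^2/k\to0, \tag{3}$$
each at a polynomial rate. Below, $C$ denotes a deterministic constant. Both $C$ and the small exponent $\delta>0$ may change from line to line.

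We first reduce to global bounds. Fix an integer $R$, and let $\Pi$ be the projection onto the closed ball of radius $R$ about the origin. Choose $k_0$ so large that the bound $Rk^{-\delta}$ is less than $\frac12\min_j\kappa_j$ for $k\ge k_0$. From iteration $k_0$, define a modified run with loss $L\circ\Pi$ and variance $v\circ\Pi$. It follows the original run until one of the following changes occurs.

- In case (i), if a measurement is requested outside the ball, finish that iteration with the modified loss and fresh Gaussian errors of variance $v\circ\Pi$. After that iteration, or from the first iteration at which the expression in B0 exceeds $Rk^{-\delta}$, continue by (4) below with $e_k=0$ and $\eta_k\sim N(0,\Sigma(\theta_k))$.
- In case (ii), replace $g$ outside the ball by $\nabla(L\circ\Pi)$, taken to be zero where undefined. From the first estimate requested outside the ball, take $\xi=0$ and keep the same schedule.

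By B0 and B3, almost every run agrees with the modified run for some $R$, with the closure of its iterates inside the open ball. There are countably many modified runs, so it suffices to study one of them.

Thus we may assume that $L$ is globally Lipschitz and that $\Sigma$ is globally Hölder with $C^{-1}I\le\Sigma\le CI$. We may also assume that the schedule bounds are deterministic and the moment bounds are uniform.

**Lemma 1.** *For large $k$, the modified run satisfies*
$$\theta_{k+1}=\theta_k-a_k\big(G_k(\theta_k)+e_k+\sigma_k\eta_k\big), \tag{4}$$
*where the following hold.*

*(a) The functions $G_k$ are deterministic, $\|G_k\|_\infty\le C$, and $\operatorname{Lip}G_k\le C/\ell_k$. Also, $\|G_l-G_k\|_\infty\to0$ when $k\to\infty$ and $l/k\to1$.*

*(b) For every $\phi\in C_c^\infty(\mathbb R^p)$,*
$$\sup_\theta\Big|\int\phi(z)\,(G_k-\Lambda\nabla L)(\theta+T_kz)\,dz\Big|\to0.$$

*(c) $E_k\eta_k=0$, $E_k|\eta_k|^q\le C$, and $\|E_k\eta_k\eta_k^\top-\Sigma(\theta_k)\|\le Ck^{-\delta}$.*

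*(d) The vector $e_k$ is $\mathcal F_k$-measurable, and $|e_k|\le C$. There are integers $0\le m_k=o(\sigma_k^2)$ such that $\|E_{k-m_k}e_k\|_{L^\infty}\to0$.*

*Proof.* Put $U_k=(\theta_k-\theta_{k+1})/a_k$. Once $G_k$ is chosen, define
$$e_k=E_kU_k-G_k(\theta_k),\qquad \eta_k=(U_k-E_kU_k)/\sigma_k.$$
Properties (c) and (d) are immediate for iterations that use the artificial continuation in case (i), so we consider the others. The moment bounds give $E_k|\eta_k|^q\le C$ and
$$E_k|\theta_{k,i}-\theta_k|\le Ca_k\sigma_k. \tag{5}$$

*Case (i).* Let
$$D_c^{(j)}(\theta)=E\sum_lP_j\Delta_l\,\frac{L(\theta+c\Delta_l)-L(\theta-c\Delta_l)}{2c},\qquad G_k=\sum_j\nu_jr_jD^{(j)}_{\kappa_j\ell_k}.$$
Since $L$ is Lipschitz,
$$|D_c^{(j)}|\le C,\qquad \operatorname{Lip}D_c^{(j)}\le C/c,\qquad |D_c^{(j)}-D_{c'}^{(j)}|\le C|c'/c-1|.$$
This proves (a). Together with B0 and (5), it gives $|e_k|\le C(k^{-\delta}+a_k\sigma_k/\ell_k)$. Hence (d) holds with $m_k=0$.

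For (b), put $V(z)=(L(\theta+T_kz)-L(\theta))/T_k$ and $\epsilon=\kappa_j\ell_k/T_k$. Then
$$\int\phi(z)\frac{V(z+\epsilon\Delta)-V(z-\epsilon\Delta)}{2\epsilon}\,dz
=\int\Delta^\top\nabla V(z)\,\frac12\int_{-1}^1\phi(z-t\epsilon\Delta)\,dt\,dz.$$
The right side equals $\int\phi\,\Delta^\top\nabla V+O(\epsilon)$, uniformly in $\theta$. Now use $E\sum_lP_j\Delta_l\Delta_l^\top=P_j$ and (3).

For (c), the exact difference quotients contribute $O(1/\sigma_k)$ to $\eta_k$. The measurement errors contribute orthogonal martingale differences. By (5) and Hölder continuity, replacing each variance $v(x)$ by $v(\theta_k)$ changes the covariance of $\eta_k$ by $O(k^{-\delta})$. Each update of subvector $j$ therefore contributes
$$\tfrac12v(\theta_k)(r_j/\kappa_j)^2P_j$$
to that covariance, up to a total error $O(k^{-\delta})$. Summing with B0 proves (c).

*Case (ii).* Property (c) follows in the same way, with the Gaussian vectors in place of the measurement errors. Let $g_k$ be the convolution of $\nabla L$ with a standard mollifier supported in $B(0,\ell_k)$, and put $G_k=\Lambda g_k$. Property (a) is immediate. Property (b) follows by transferring the convolution to $\phi$, because $\ell_k/T_k\to0$.

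By B0 and (5), up to a uniformly vanishing error,
$$e_k=\sum_i r_{j_{k,i}}P_{j_{k,i}}\,E_k\big[(g-g_k)(\theta_{k,i-1})\big]. \tag{6}$$
Take $m_k=\lfloor\ell_k/a_k\rfloor$, which is $o(\sigma_k^2)$. Given $\mathcal F_{k-m_k}$, compare the increments leading to $\theta_{k,i-1}$ with the independent Gaussian increments obtained by deleting $g+\xi$.

By convexity of relative entropy, each update contributes at most $C/\sigma_k^2$ to the relative entropy of the first sequence with respect to the second. The chain rule for relative entropy bounds the total by $C(m_k+1)/\sigma_k^2=o(1)$. By Pinsker's inequality, the conditional law of $\theta_{k,i-1}$ is thus within $o(1)$, in total variation, of a Gaussian law.

Every subvector is updated in every late iteration, so this Gaussian law has covariance at least $C^{-1}\ell_kT_kI$. Translating it by a vector of length at most $\ell_k$ changes it by $O(\sqrt{\ell_k/T_k})$ in total variation. Since $g=\nabla L$ almost everywhere, the mean of $g-g_k$ under this law is $o(1)$. All these bounds are uniform over the past, so (6) gives (d). ∎

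### 3.2 Analyzing the GCSA Recursion

The bias in (4) vanishes only in the weak sense of Lemma 1(b). The next lemma shows that this is enough to identify the motion at the scale $T_k$.

Fix $H\ge2$, and put
$$h=\sigma_k^{-2},\qquad n_k=\lfloor H/h\rfloor,$$
$$X_n^k=\frac{\theta_{k+n}-\theta_k}{T_k},\qquad V_k(z)=\frac{L(\theta_k+T_kz)-L(\theta_k)}{T_k}.$$

**Lemma 2.** *Let $k\to\infty$ along any sequence. For each $k$, fix a history up to iteration $k$, outside a null set, and use the corresponding conditional law. Then $E\max_{n\le n_k}|X_n^k|^q\le C_H$. Along a subsequence, $V_k\to V$ locally uniformly, $\Sigma(\theta_k)\to S$, and $(X^k_{\lfloor t/h\rfloor})_{t\le H}$ converges in distribution to the solution of*
$$dX_t=-\Lambda\nabla V(X_t)\,dt+S^{1/2}dW_t,\qquad X_0=0. \tag{7}$$

*Proof.* Constants in this proof may depend on $H$.

*Step 1: compactness.* The functions $V_k$ are uniformly Lipschitz and vanish at zero, and $S_k=\Sigma(\theta_k)$ lies in a compact set of positive definite matrices. Pass to a subsequence along which both converge. Put
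$$F_k(z)=G_k(\theta_k+T_kz),\qquad F=\Lambda\nabla V.$$
By Lemma 1(a,b), $F_k\to F$ in the weak-star topology of $L^\infty$.

Write $d_n=X_{n+1}^k-X_n^k$. For $n\le n_k$, the ratios $a_{k+n}/a_k$ and $\sigma_{k+n}/\sigma_k$ are $1+O(k^{-\delta})$. Hence
$$|E_{k+n}d_n|\le Ch,\qquad E_{k+n}|d_n|^q\le Ch^{q/2}. \tag{8}$$
Burkholder's inequality gives the asserted moment bound. Since $\|\Sigma(\theta_{k+n})-S_k\|\le C(T_k|X_n^k|)^\delta$, we also have
$$E_{k+n}d_nd_n^\top=h(S_k+R_n),\qquad E\|R_n\|\le Ck^{-\delta}. \tag{9}$$

Decompose $X^k_{\lfloor t/h\rfloor}=-B_t^k+M_t^k$, where $-B^k$ is the sum of the conditional means of the increments. By (8), (9) and the martingale functional central limit theorem, $M^k$ converges to a Brownian motion with covariance $S$. The processes $B^k$ are tight and have Lipschitz limits.

Along a subsequence, we obtain a joint limit $X=-B+M$. Uniform integrability makes $M$ a martingale for the filtration generated by $(B,M)$. By Lévy's characterization, it is a Brownian motion for that filtration. It remains to identify $B$.

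*Step 2: the residuals.* If $k\le l'\le l-m_l$, Lemma 1(d) gives $|E[e_{l'}^\top e_l]|=o(1)$ uniformly. Only $o(h^{-2})$ other pairs $l'\le l$ lie in $[k,k+n_k]$. Thus $h\sum_{n<\lfloor t/h\rfloor}e_{k+n}\to0$ in $L^2$. With Lemma 1(a), this yields
$$B_t^k-h\sum_{n<\lfloor t/h\rfloor}F_k(X_n^k)\to0\quad\text{in }L^1. \tag{10}$$

*Step 3: smoothing the drift.* Let $Q_t^k$ denote convolution with $N(0,tS_k)$, and define $Q_t$ likewise from $S$. Put $\epsilon=\ell_k/T_k$. We have $\|F_k\|_\infty\le C$ and $\operatorname{Lip}F_k\le C/\epsilon$. Differentiating the Gaussian kernel gives
$$\|D^iQ_t^kF_k\|_\infty\le Ct^{-i/2}\min\{1,\sqrt t/\epsilon\},\qquad i=1,2,3.$$

Fix $s\in(0,1)$, let $\beta=\min\{1/2,q-2\}$, and set
$$\Psi=\int_0^sQ_t^kF_k\,dt.$$
Interpolating between $i=2$ and $i=3$ bounds the $\beta$-Hölder seminorm of $D^2Q_t^kF_k$ by $Ct^{-1-\beta/2}\min\{1,\sqrt t/\epsilon\}$. Integration in $t$ therefore gives
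$$\|\Psi\|_\infty\le Cs,\qquad \|D\Psi\|_\infty\le C\sqrt s,\qquad \|D^2\Psi\|_\infty\le C\log k,\qquad [D^2\Psi]_\beta\le C\epsilon^{-\beta}.$$
The heat equation gives, componentwise,
$$\tfrac12\operatorname{tr}(S_kD^2\Psi)=Q_s^kF_k-F_k.$$

By Taylor's formula, (8) and (9),
$$E_{k+n}\Psi(X_{n+1}^k)-\Psi(X_n^k)
=h(Q_s^kF_k-F_k)(X_n^k)+h\,O\Big(\sqrt s+\|R_n\|\log k+(\sqrt h/\epsilon)^\beta\Big).$$
Here $\sqrt h/\epsilon=a_k\sigma_k/\ell_k\to0$. Sum over $n<\lfloor t/h\rfloor$. The left side becomes a telescoping sum of size $O(s)$ plus a martingale. The martingale has $L^2$ norm $O(\sqrt s)$, because $\Psi$ is $C\sqrt s$-Lipschitz. Consequently,
$$\limsup_k E\Big|h\sum_{n<\lfloor t/h\rfloor}(F_k-Q_s^kF_k)(X_n^k)\Big|\le C\sqrt s. \tag{11}$$

*Step 4: identification.* For fixed $s$, the functions $Q_s^kF_k$ are uniformly bounded and uniformly Lipschitz. They converge pointwise to $Q_sF$, by weak-star convergence of $F_k$ and $L^1$ convergence of the Gaussian kernels. The convergence is therefore locally uniform. From (10), (11) and Fatou's lemma,
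$$E\Big|B_t-\int_0^tQ_sF(X_u)\,du\Big|\le C\sqrt s.$$
As $s\to0$, $Q_sF\to F$ boundedly and almost everywhere. By Section 2.1, $X_u$ has a density for every $u>0$. Hence $B_t=\int_0^tF(X_u)\,du$, which proves (7). ∎

Next we show that the diffusion decreases the loss, up to a logarithmic error, when $S$ is proportional to $\Lambda$. Write $|z|_*^2=z^\top\Lambda^{-1}z$.

**Lemma 3.** *Let $V$ be Lipschitz, and let $X$ solve (7) with $S=2\tau\Lambda$. For $H\ge2$,*
$$EV(X_H)-V(0)+\frac{|EX_H|_*^2}{H}\le C_0\log H.$$
*The constant $C_0$ depends only on $p$, $\Lambda$, the Lipschitz constant of $V$, and positive upper and lower bounds for $\tau$.*

*Proof.* The substitution $z\mapsto\Lambda^{-1/2}z$ reduces the claim to $\Lambda=I$.

Suppose first that $V$ is smooth, with bounded derivatives of every positive order. The density $f_t$ of $X_t$ solves $\partial_tf=\operatorname{div}(f\nabla V+\tau\nabla f)$. Define
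$$\mathcal E(t)=\int Vf_t+\tau\int f_t\log f_t.$$
The Gaussian bounds for $f_t$ and its derivatives justify integration by parts for $t\ge1$. The resulting free-energy identity and Jensen's inequality give
$$\mathcal E'(t)=-\int|\nabla V+\tau\nabla\log f_t|^2f_t\le-\Big|\int f_t\nabla V\Big|^2=-\Big|\frac d{dt}EX_t\Big|^2.$$
Since $|\frac d{dt}EX_t|\le\operatorname{Lip}V$, the Cauchy–Schwarz inequality yields
$$\mathcal E(H)\le\mathcal E(1)-|EX_H|^2/H+(\operatorname{Lip}V)^2.$$

By Section 2.1, the relative entropy of $f_1$ with respect to $N(0,2\tau I)$ is bounded. So is $E|X_1|$, and hence $\mathcal E(1)\le V(0)+C$. Also, $E|X_H|^2\le CH^2$. Since Gaussian laws maximize entropy for a given second moment, $\int f_H\log f_H\ge-C\log H$. These estimates prove the claim for smooth $V$.

For general $V$, take mollifications. They converge uniformly, and their gradients converge boundedly and almost everywhere. The corresponding Girsanov densities converge in probability and all have mean one, so they converge in $L^1$. The second moments of $X_H$ remain bounded. The inequality therefore passes to the limit. ∎

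We now transfer these facts to the algorithm. Put
$$Y_k=\frac{\theta_{k+n_k}-\theta_k}{T_k},\qquad Y_k^0=\frac{L(\theta_{k+n_k})-L(\theta_k)}{T_k}.$$

**Lemma 4.** *For fixed $H\ge2$ and $\varepsilon>0$,*
$$\operatorname{dist}\big(E_kY_k,\,-H\Lambda\partial_\varepsilon L(\theta_k)\big)\le o(1). \tag{12}$$
*Under B4,*
$$E_kY_k^0+|E_kY_k|_*^2/H\le C_0\log H+o(1). \tag{13}$$
*Both bounds hold w.p.1 with deterministic $o(1)$ terms, and $C_0$ does not depend on $H$.*

*Proof.* Suppose one bound fails by a fixed amount along a sequence of indices and histories. Apply Lemma 2. Its moment bound gives
$$E_kY_k\to EX_H,\qquad E_kY_k^0\to EV(X_H).$$
Under B4, $S=2\tau\Lambda$ with $\tau$ in a fixed compact subset of $(0,\infty)$. Lemma 3 thus rules out a failure of (13).

For (12), pass to a further subsequence along which the compact convex sets $\partial_\varepsilon L(\theta_k)$ converge in the Hausdorff metric to a convex set $K$. On each fixed ball, $\nabla V_k\in\partial_\varepsilon L(\theta_k)$ almost everywhere once $k$ is large. Weak convergence gives $\nabla V\in K$ almost everywhere. Since $X_t$ has a density,
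$$EX_H=-\Lambda\int_0^HE\nabla V(X_t)\,dt\in-H\Lambda K.$$
This rules out a failure of (12). ∎

### 3.3 A Convergence Theorem for GCSA

Let $t_k=\sum_{l<k}a_l$. Let $Z_0$ be the piecewise linear function with $Z_0(t_k)=\theta_k$, and put $Z_k(t)=Z_0(t_k+t)$ for $t\ge0$. A *limit path* is a locally uniform limit of a subsequence of $(Z_k)$. Each of its values is a limit point of the iterates.

**Theorem 1.** *Assume B0–B3. The following hold w.p.1.*

*(a) Every subsequence of $(Z_k)$ has a further subsequence that converges locally uniformly. Every limit path $Z$ is Lipschitz and satisfies*
$$\dot Z(t)\in-\Lambda\partial L(Z(t))\quad\text{for almost every }t. \tag{14}$$

*(b) If $\theta^*$ is asymptotically stable for (14), and the iterates visit a compact subset of its domain of attraction infinitely often, then $\theta_k\to\theta^*$.*

*(c) If B4 also holds, every limit path satisfies*
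$$L(Z(t))+\int_s^t|\dot Z(u)|_*^2\,du\le L(Z(s)),\qquad 0\le s<t. \tag{15}$$

*Proof.* We may work with the modified run of Section 3.1. There are four steps.

*Step 1: compactness.* Let $\bar T_i$ be the largest $T_k$ with $t_k\in[i,i+1)$. Since $T_k$ decreases, B2 gives
$$\sum_i\bar T_i^{q/2}\le C+C\sum_ka_kT_k^{q/2}<\infty. \tag{16}$$
Consider the partial sums of $a_k\sigma_k\eta_k$ over indices with $t_k\in[i,i+1)$. By the Burkholder and Minkowski inequalities, their maximum norm has $q$th moment at most
$$C\Big(\sum a_k^2\sigma_k^2\Big)^{q/2}\le C\bar T_i^{q/2}.$$
By (16), these maxima tend to zero w.p.1. The remaining terms $G_k+e_k$ in (4) are bounded. Hence $\theta_{k+1}-\theta_k\to0$, the family $(Z_k)$ is relatively compact, and its limits are Lipschitz.

*Step 2: the inclusion.* Fix an integer $H\ge2$. Starting from a large $k_1$, divide the iterations into windows by setting $k_{m+1}=k_m+n_{k_m}$. Window $m$ has duration $HT_{k_m}(1+o(1))$.

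The quantities
$$T_{k_m}(Y_{k_m}-E_{k_m}Y_{k_m}),\qquad T_{k_m}(Y^0_{k_m}-E_{k_m}Y^0_{k_m})$$
are martingale differences with $L^q$ norms at most $C_HT_{k_m}$. The sum of $T_{k_m}^2$ over windows starting in $[i,i+1)$ is at most $C_H\bar T_i$. As in Step 1, their partial sums over time intervals of bounded length tend to zero w.p.1. This holds simultaneously for all integers $H\ge2$.

Suppose $Z_{l_i}\to Z$, and fix $s<t$. Summing over the windows contained in $[t_{l_i}+s,t_{l_i}+t]$, we obtain
$$\begin{aligned}
\sum HT_{k_m}&\to t-s,\\
\sum T_{k_m}E_{k_m}Y_{k_m}&\to Z(t)-Z(s),\\
\sum T_{k_m}E_{k_m}Y^0_{k_m}&\to L(Z(t))-L(Z(s)).
\end{aligned} \tag{17}$$
If $t$ is close enough to $s$, then $|\theta_{k_m}-Z(s)|<\varepsilon$ for all these windows once $i$ is large. By (12) and convexity,
$$\frac{Z(t)-Z(s)}{t-s}\in-\Lambda\partial_{2\varepsilon}L(Z(s)).$$
Let $t\downarrow s$ at a point of differentiability, and then let $\varepsilon\downarrow0$. This proves (a).

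*Step 3: descent.* Multiply (13) at $k=k_m$ by $T_{k_m}$, and sum over the same windows. The Cauchy–Schwarz inequality and (17) give
$$L(Z(t))-L(Z(s))+\frac{|Z(t)-Z(s)|_*^2}{t-s}\le C_0(t-s)\frac{\log H}{H}.$$
Let $H\to\infty$. Sum the resulting inequality over the dyadic partitions of $[s,t]$. The piecewise constant difference quotients converge to $\dot Z$ in $L^2$, which proves (c).

*Step 4: convergence.* Under the assumptions of (b), some limit path starts in the domain of attraction. It converges to $\theta^*$, so $\theta^*$ is a limit point of the iterates.

Suppose the iterates do not converge to $\theta^*$. Choose $\varepsilon$ so that $B(\theta^*,\varepsilon)$ lies in the domain of attraction and is left infinitely often. Choose $\varepsilon'\in(0,\varepsilon/2)$ so that solutions starting at distance at most $\varepsilon'$ from $\theta^*$ remain within $\varepsilon/2$ of it.

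There are infinitely many passages from $B(\theta^*,\varepsilon')$ to the complement of $B(\theta^*,\varepsilon)$. In each passage, take the last index at which the iterate lies in the smaller ball. A limit path $Z$ along these indices starts at distance $\varepsilon'$ from $\theta^*$ and remains within $\varepsilon/2$ of it. The durations of the corresponding passages therefore tend to infinity. Hence $|Z(t)-\theta^*|\ge\varepsilon'$ for all $t$, contradicting $Z(t)\to\theta^*$. ∎

For a general Lipschitz loss, some solutions of (14) may violate (15). Part (c) shows that the algorithm does not follow them. This allows us to dispense with the stability assumption.

**Corollary 1.** *Assume B0–B4. The following hold w.p.1.*

*(a) Let $U$ be a bounded connected component of a set $\{L<\lambda\}$, and suppose $\theta^*$ is the only critical point in $U$. If the iterates visit a compact subset of $U$ infinitely often, then $\theta_k\to\theta^*$.*

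*(b) If the set of critical values of $L$ has empty interior, then $L(\theta_k)$ converges and every limit point of the iterates is critical.*

*Proof.* Near a noncritical point, the sets $\partial L$ stay a positive distance from zero. Thus (14) and (15) show that every limit path satisfies
$$Z(0)\text{ noncritical}\quad\Longrightarrow\quad L(Z(t))<L(Z(0))\ \text{ for all }t>0. \tag{18}$$

For (a), note that $L=\lambda$ on $\partial U$. Hence $\theta^*$ is the unique minimizer of $L$ on $\bar U$. Among the limit points in $\bar U$, choose one with least loss. It lies in $U$, and (18) shows that it is critical. Therefore $\theta^*$ is a limit point.

Suppose the iterates leave a closed ball $D\subset U$ centered at $\theta^*$ infinitely often. Choose $\lambda_0$ with $L(\theta^*)<\lambda_0<\min_{\partial D}L$. In each passage from $D\cap\{L\le\lambda_0\}$ to the complement of $D$, take the last index in the former set. A limit path along these indices starts in the interior of $D$, with $L(Z(0))=\lambda_0$. It satisfies $L(Z(t))\ge\lambda_0$ for small $t$. Since $Z(0)\ne\theta^*$, this contradicts (18).

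For (b), suppose $L(\theta_k)$ does not converge. Choose $\lambda_0<\lambda_1$ strictly between its lower and upper limits, with $\lambda_0$ not a critical value. In each upcrossing of $[\lambda_0,\lambda_1]$, take the last index with loss at most $\lambda_0$. By equicontinuity, the remaining durations of these upcrossings are bounded away from zero. The resulting limit path contradicts (18) in the same way.

So $L(\theta_k)$ converges, and $L$ is constant on every limit path. Every limit point is the starting point of a limit path, and is therefore critical by (18). ∎

### 3.4 Two Special Cases of GCSA

Consider Algorithms 2 and 3 of Hernández Cuevas (2017), with gain sequences $a^{(j)}/(1+n+A^{(j)})^\alpha$ and widths $c^{(j)}/(1+k)^\gamma$. In both cases $\kappa_j=c^{(j)}$.

*Random selection.* Each iteration independently selects subvector $j$ with probability $\nu_j>0$, and $n$ counts its previous updates. Since $n=\nu_jk+O(k^{2/3})$ w.p.1, B0 holds with $r_j=a^{(j)}\nu_j^{-\alpha}$. Under B1–B3, Theorem 1 applies with FDSA or SPSA estimates.

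*Deterministic pattern.* Each iteration updates subvector $j$ exactly $\nu_j\ge1$ times, and $n=k$. Then B0 holds with $r_j=a^{(j)}$, and either (1) or (2) may be used. Condition B4 holds whenever the subvectors share their gains and widths. Taking $d=1$ gives the usual non-cyclic algorithms.

### 3.5 On the Convergence Conditions

*Conditions B0 and B3.* Condition B0 is a quantitative, conditional form of A0–A2 in Hernández Cuevas (2017), except that square summability of the gains is not required. Condition B3 is A4. The hypotheses of Theorem 1(b) are A7 and A8, with the differential equation replaced by (14).

*Condition B4.* This condition can be arranged by choosing the gains or widths. It is unnecessary when $L$ satisfies the chain rule
$$\tfrac d{dt}L(Z)=w^\top\dot Z\quad\text{for all }w\in\partial L(Z),\text{ at almost every time},$$
because (14) then implies (15). Convex and definable locally Lipschitz functions have this property (Davis et al. 2020).

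*Condition B2.* Under the usual requirement $\sum_ka_k^2/c_k^2<\infty$, that is, $\alpha-\gamma>1/2$, every $q>2$ is allowed. For example, one may take $(\alpha,\gamma)=(1,0.4)$. With five moments, one may take $(0.602,0.21)$.

The common choices $(1,1/6)$ and $(0.602,0.101)$ violate $\gamma>\alpha/3$. The next theorem shows that they can fail, as can every other choice with $\gamma\le\alpha/3$.

**Theorem 2.** *Let $u=(1,2)^\top$ and*
$$L(\theta)=|u^\top\theta|-\tfrac12u^\top\theta+\tfrac12|\theta|^2.$$
*This loss is strongly convex, with minimizer $0$. Update the two coordinates alternately by FDSA, using $a_k=k^{-\alpha}$ and $c_k=k^{-\gamma}$, where $0<2\gamma<\alpha\le1$. Let the measurement errors be independent $N(0,v)$ variables.*

*If $\gamma\le\alpha/3$, or if $v=0$, then from every starting point the iterates are bounded w.p.1 and $P(\theta_k\to0)=0$.*

Since the subvectors are scalars, this algorithm has the same law as SPSA that perturbs only the subvector being updated.

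*Proof.* Let $\psi_j(z)=\max\{-j,\min\{z,j\}\}$ for $j=1,2$. Put $\psi=(\psi_1,\psi_2)^\top$ and $z_k=u^\top\theta_k/c_k$. The central difference of $|u^\top\theta|$ in coordinate $j$ is $\psi_j(u^\top\theta/c_k)$. Hence
$$\theta_{k+1}=\theta_k-a_k\big(\psi(z_k)+\theta_k-u/2+e_k'+\sigma_k\zeta_k\big), \tag{19}$$
where the $\zeta_k$ are independent $N(0,vI/2)$ vectors. The term $e_k'$ accounts for the movement of the first coordinate before the second is updated. It is bounded by a constant and also satisfies $|e_k'|\le|\theta_{k+1}-\theta_k|/c_k$.

*Boundedness.* Define $J_1=0$ and $J_{k+1}=(1-a_k)J_k-a_k\sigma_k\zeta_k$. The vector $J_k$ is Gaussian, and the recursion for its variance gives $E|J_k|^2=O(T_k)$. Thus $J_k\to0$ w.p.1. By (19), $\theta_{k+1}-J_{k+1}$ is a convex combination of $\theta_k-J_k$ and a uniformly bounded vector. The iterates are therefore bounded.

Since $|\zeta_k|=O(\sqrt{\log k})$ w.p.1, it follows that
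$$|\theta_{k+1}-\theta_k|/c_k=O(T_k\sqrt{\log k}). \tag{20}$$
In particular, $e_k'\to0$.

*Two constraints on the averages.* We work w.p.1 on the event $\{\theta_k\to0\}$. Let $\mu$ be a weak limit point, on $[-\infty,\infty]$, of the probability measures
$$t_n^{-1}\sum_{k<n}a_k\delta_{z_k}.$$
We will use the fact that a martingale whose increments have conditional variances $O(a_k)$ is $o(t_n)$ w.p.1.

Multiply (19) by the row vector $(2,-1)$, which annihilates $u$. Summing and dividing by $t_n$ gives
$$\int\chi\,d\mu=0,\qquad \chi=2\psi_1-\psi_2. \tag{21}$$
The function $\chi$ is odd, positive on $(0,2)$, and zero on $[2,\infty]$.

Next put $b=\psi_1+2\psi_2-5/2$. Let $\vartheta=5v/4$ if $\gamma=\alpha/3$, and let $\vartheta=0$ otherwise. For a smooth function $f$ with compactly supported $f''$, apply Taylor's formula to $c_kf(u^\top\theta/c_k)$. Using (19), (20), $E(u^\top\zeta_k)^2=5v/2$ and $T_k/c_k=k^{3\gamma-\alpha}$, we obtain
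$$c_kf(u^\top\theta_{k+1}/c_k)-c_kf(z_k)=a_k\big(-bf'+\vartheta f''\big)(z_k)+o(a_k)+D_k,$$
where
$$D_k=-a_k\sigma_kf'(z_k)\,u^\top\zeta_k+\frac{a_kT_k}{2c_k}f''(z_k)\big((u^\top\zeta_k)^2-5v/2\big).$$
If $\gamma\le\alpha/3$, the $D_k$ are martingale differences with conditional variances $O(a_k)$. If $v=0$, they vanish, and the entire second-order term is $O(a_k^2/c_k)=o(a_k)$.

The function $f(z)-zf'(z)$ is bounded. Replacing $c_k$ by $c_{k+1}$ in the first term on the left therefore costs $O(c_k-c_{k+1})$, which is summable. Summing and dividing by $t_n$ yields
$$\int(-bf'+\vartheta f'')\,d\mu=0. \tag{22}$$
A countable dense family of test functions gives (22) for all such $f$ simultaneously.

*The contradiction.* Take $f'(z)=\phi(z/R)$, where $\phi$ is smooth, vanishes near zero, and equals $\operatorname{sign}z$ for large $|z|$. Let $R\to\infty$. Since $b(+\infty)>0>b(-\infty)$, (22) shows that $\mu$ has no mass at infinity.

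If $\vartheta=0$, (22) forces $\mu$ to be concentrated at $5/6$, the only zero of $b$. Since $\chi(5/6)>0$, this contradicts (21).

If $\vartheta>0$, (22) says that $\vartheta\mu'=-b\mu$ in the sense of distributions. Hence $\mu$ has a density proportional to
$$\exp\Big(-\vartheta^{-1}\int_0^z(\psi_1+2\psi_2)\Big)\,e^{5z/(2\vartheta)}.$$
The first factor is even, so the density is larger at $z$ than at $-z$ for every $z>0$. Thus $\int\chi\,d\mu>0$, again contradicting (21). ∎

## 4 Concluding Remarks

Differentiability can be removed from the convergence theorem for GCSA when the noise spreads the iterates over a region wider than the one on which the gradient estimate is biased. For difference estimates with power-law gains, the dividing condition is $c_k^3/a_k\to0$. The required noise is then supplied by the measurements themselves.

We have not shown that B4 is necessary for descent on general Lipschitz losses. We have also not treated measurements with common random numbers, for which the errors in a difference may cancel, or determined rates of convergence.

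## Bibliography

Benaïm, M., Hofbauer, J., & Sorin, S. (2005). Stochastic approximations and differential inclusions. *SIAM J. Control Optim.*, 44, 328–348.

Bolte, J., & Pauwels, E. (2021). Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.*, 188, 19–51.

Buckdahn, R., Ouknine, Y., & Quincampoix, M. (2009). On limiting values of stochastic differential equations with small noise intensity tending to zero. *Bull. Sci. Math.*, 133, 229–237.

Chzhen, E., & Schechtman, S. (2026). On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060.

Dang, C. D., & Lan, G. (2015). Stochastic block mirror descent methods for nonsmooth and stochastic optimization. *SIAM J. Optim.*, 25, 856–881.

Daniilidis, A., & Drusvyatskiy, D. (2020). Pathological subgradient dynamics. *SIAM J. Optim.*, 30, 1327–1338.

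Davis, D., Drusvyatskiy, D., Kakade, S., & Lee, J. D. (2020). Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, 20, 119–154.

Ermoliev, Y. M., Norkin, V. I., & Wets, R. J.-B. (1995). The minimization of semicontinuous functions: mollifier subgradients. *SIAM J. Control Optim.*, 33, 149–167.

Gupal, A. M. (1977). A method for the minimization of almost-differentiable functions. *Cybernetics*, 13, 115–117.

He, Y., Fu, M. C., & Marcus, S. I. (2003). Convergence of simultaneous perturbation stochastic approximation for nondifferentiable optimization. *IEEE Trans. Automat. Control*, 48, 1459–1463.

Hernández Cuevas, K. (2017). *Cyclic Stochastic Optimization: Generalizations, Convergence, and Applications in Multi-Agent Systems*. Ph.D. dissertation, Johns Hopkins University. arXiv:1707.06700.

Jordan, R., Kinderlehrer, D., & Otto, F. (1998). The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.*, 29, 1–17.

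Karandikar, R. L., & Vidyasagar, M. (2023). Convergence rates for stochastic approximation: biased noise with unbounded variance, and applications. arXiv:2312.02828.

Karatzas, I., & Shreve, S. E. (1991). *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer.

Kleinberg, R., Li, Y., & Yuan, Y. (2018). An alternative view: when does SGD escape local minima? *Proceedings of ICML*.

Kushner, H. J., & Clark, D. S. (1978). *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer.

Lai, L., & Song, M. (2025). On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868.

Lin, T., Zheng, Z., & Jordan, M. I. (2022). Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. *Advances in Neural Information Processing Systems*, 35.

Maryak, J. L., & Chin, D. C. (2008). Global random optimization by simultaneous perturbation stochastic approximation. *IEEE Trans. Automat. Control*, 53, 780–783.

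Nesterov, Y., & Spokoiny, V. (2017). Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 17, 527–566.

Perkins, S., & Leslie, D. S. (2012). Asynchronous stochastic approximation with differential inclusions. *Stochastic Systems*, 2, 409–446.

Tseng, P. (2001). Convergence of a block coordinate descent method for nondifferentiable minimization. *J. Optim. Theory Appl.*, 109, 475–494.

Xu, Y., & Yin, W. (2015). Block stochastic gradient iteration for convex and nonconvex optimization. *SIAM J. Optim.*, 25, 1686–1716.

Zvonkin, A. K. (1974). A transformation of the phase space of a diffusion process that removes the drift. *Math. USSR Sbornik*, 22, 129–149.
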